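\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Minimax Rates for Quasi-Infinitely Divisible Distributions with Stable Scale-Mixture Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasi-infinitely divisible (QID) mixture $p\tilde\mu_\sigma+(1-p)\tilde\mu_\sigma*\Lambda$ of Panov and Ryabchenko, where $p>1/2$ and $\tilde\mu_\sigma$ is centered normal with unknown variance $\sigma^2$. We take $\Lambda$ to be an unknown scale mixture of symmetric stable laws of known index $\gamma$, with scales above a known positive level. The minimax risks for $p$, $\sigma^2$, the quasi-L\'evy density and the contaminating density are determined up to powers of $\log n$. For $\gamma<2$ they equal $\exp\{-(K+o(1))(\log n)^{(2+\gamma)/4}\}$ with an explicit $K$. This is faster than the Fourier cut-off method, but it rules out the polynomial rates previously claimed for supersmooth contamination of order $\gamma<2$. For $\gamma=2$ the rate is $n^{-\arccos(\rho)/\pi}$, where $\rho$ is a variance ratio. The rates are the same for positive and for signed spectral measures. If $\gamma<2$ and the scales in the spectral measure have a bounded exponential moment, then $\sigma^2$ can be estimated at an almost parametric rate if and only if $2/\gamma$ is not an integer.
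\end{abstract}

\section{Introduction}

A probability law is called quasi-infinitely divisible (QID) when its characteristic function is a quotient of two infinitely divisible (ID) characteristic functions. Such a law obeys the L\'evy\,--\,Khintchine formula with a signed spectral measure (Lindner, Pan and Sato~\cite{LPS}). A basic example is the contamination model
\begin{equation}\label{model}
\mu=p\tilde\mu_\sigma+(1-p)\mu^\circ,\qquad \mu^\circ=\tilde\mu_\sigma*\Lambda,\qquad p>1/2,
\end{equation}
where $\tilde\mu_\sigma=N(0,\sigma^2)$ and $\Lambda$ is a probability measure with characteristic function $\mathcal H$.

Panov and Ryabchenko~\cite{PR} estimate $p$ and $\sigma^2$ by fitting a parabola to the logarithm of the empirical characteristic function at frequencies of order $\sqrt{\log n}$. They then recover the density $s$ of the spectral measure and the density $g^\circ$ of $\mu^\circ$. Under the supersmoothness condition
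\begin{equation}\label{ss}
|\mathcal H(u)|\le c_1e^{-c_2|u|^\gamma},
\end{equation}
they state polynomial rates for all $\gamma>0$, and contrast them with the slower rates known for ID laws. They give no lower bounds. Their later paper~\cite{PR2} treats laws with a discrete component, which have no Gaussian part.

In related problems with normal noise, the optimal rates are logarithmic under ordinary smoothness (Cai and Jin~\cite{CJ}, Gugushvili, van Es and Spreij~\cite{GES}). Under supersmoothness of order $\gamma<2$, a frequency cut-off gives errors whose logarithm is of order $-(\log n)^{\gamma/2}$. This is optimal for density deconvolution (Butucea and Tsybakov~\cite{BT}), and the same order appears for L\'evy processes (Gugushvili~\cite{Gugu}). More recently, Kim and Sen~\cite{KS} obtained polynomial deconvolution rates for priors with a normal factor. Nguyen et al.~\cite{NLBH} found rates of the form $\exp(-C\log n/\log\log n)$ for an isolated atom of a compactly supported normal location mixture. Belomestny and Schoenmakers~\cite{BS} estimate the law of a random time from a L\'evy process stopped at that time. None of these results gives the rates obtained below.

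\medskip
\textit{Contribution.} We consider scale mixtures of the laws that give equality in~\eqref{ss}, namely
\begin{equation}\label{H}
\mathcal H(u)=\int_{[c,\infty)}e^{-t|u|^\gamma}G(dt).
\end{equation}
Here $\gamma\in(0,2]$ and $c>0$ are known, and $G$ is an unknown probability measure. This family contains two of the three simulated examples of~\cite{PR}. Our results are as follows.
\begin{enumerate}
\item We find the minimax risks for $p,\sigma^2,s$ and $g^\circ$ up to powers of $\log n$. For $\gamma<2$, the power $\gamma/2$ of $\log n$ in the exponent improves to $(2+\gamma)/4$, and we compute the constant in front of it. For $\gamma=2$, the Fourier rate $n^{-(1-\rho)/2}$ improves to $n^{-\arccos(\rho)/\pi}$, where $\rho$ is the largest allowed ratio of the clean variance to a contaminating variance.
\item The lower bounds use only ID laws, while the upper bounds allow signed spectral measures. So in this model the sign of the spectral measure does not affect the rate. The lower bounds also show that the polynomial rates stated in~\cite{PR} fail for every $\gamma<2$, whatever the estimator.
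\item For $\gamma<2$, an exponential moment condition on the scales leaves the logarithmic asymptotics for $p$, $s$ and $g^\circ$ unchanged. The same is true for $\sigma^2$ when $\gamma\in\{1,\frac23,\frac12,\frac25,\dots\}$. For every other $\gamma<2$, the rate for $\sigma^2$ becomes $n^{-1/2}$ up to logarithms.
\end{enumerate}

The gain over the cut-off method comes from analytic continuation in the variable $|u|^\gamma$. The closest analytic result is due to Brown and Grabovsky~\cite{BG}. They show that a completely monotone function known to relative precision $\epsilon$ on $[0,1]$ is determined at $y\ge1$ to precision $\epsilon^{(2/\pi)\arcsin(1/y)+o(1)}$. In our problem the precision deteriorates along the half-line, so the effective interval of observation has to be found as well. We do this by superposing their exponents, in the manner of potential theory with an external field (Saff and Totik~\cite{ST}, Buyarov and Rakhmanov~\cite{BR}). Complex analysis has been used for other minimax problems by Polyanskiy and Wu~\cite{PW}.

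\medskip
\textit{Structure.} Section~\ref{sec2} introduces the classes of distributions, and Section~\ref{sec3} defines the estimator. The results are stated in Section~\ref{sec4}. Section~\ref{sec5} evaluates the exponents in examples. All proofs are in Section~\ref{sec6}.

\section{Stable scale-mixture contamination}\label{sec2}
\subsection{Definition and spectral representation}

Fix $\gamma\in(0,2]$, $c>0$, $\bar\sigma>0$ and $1/2<\underline p<\bar p<1$. Put
\[
m=2/\gamma,\qquad v=\bar\sigma^2/2,\qquad C_0=\log\frac{\underline p}{2\underline p-1}.
\]
Let $f_t$ be the stable density with characteristic function $e^{-t|u|^\gamma}$. For a finite signed measure $\kappa$ on $[c,\infty)$, write $\hat\kappa(z)=\int e^{-tz}\kappa(dt)$.

\begin{defi}
The class $\cM$ consists of the mixtures \eqref{model}, \eqref{H} with $\sigma\in(0,\bar\sigma]$ and $p\in[\underline p,\bar p]$. The class $\cQ$ consists of the probability laws with characteristic function
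\begin{equation}\label{LK}
\phi(u)=\exp\Bigl\{-\frac12\sigma^2u^2-\lambda+\hat\kappa(|u|^\gamma)\Bigr\},\qquad \lambda=\hat\kappa(0),
\end{equation}
where $\sigma\in(0,\bar\sigma]$, $p:=e^{-\lambda}\in[\underline p,\bar p]$, and $\kappa$ is a signed measure on $[c,\infty)$ of total variation at most $C_0$. The class $\cI$ is the part of $\cQ$ where $\kappa\ge0$.
\end{defi}

A law in $\cQ$ is QID with quasi-L\'evy density $s=\int f_t\,\kappa(dt)$, and a law in $\cI$ is ID. The behaviour of $\phi$ at infinity identifies $\sigma^2$ and $\lambda$, and hence $\kappa$. We have
\[
\cI\subset\cM\subset\cQ .
\]
For the first inclusion, expand the exponential and take $G=(e^\lambda-1)^{-1}\sum_{j\ge1}\kappa^{*j}/j!$. For the second, expand the logarithm as in~\cite{LPS}:
\begin{equation}\label{series}
\kappa=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\Bigl(\frac{1-p}{p}\Bigr)^jG^{*j}.
\end{equation}
This measure has total variation at most $\log(p/(2p-1))\le C_0$. When $\kappa\ge0$, the bound on the total variation is automatic, because $\log(1/\underline p)\le C_0$.

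For $\mu\in\cQ$ with density $g$, put $g^\circ=(g-p\varphi_\sigma)/(1-p)$, where $\varphi_\sigma$ is the density of $\tilde\mu_\sigma$. On $\cM$ this is the density of $\mu^\circ$.

\subsection{Examples}

\begin{ex}
Let $Y$ be a symmetric stable process with $Y_t\sim f_t$. Let $T$ be an independent random time, equal to $0$ with probability $p$ and at least $c$ otherwise. Then $\cM$ describes observations of $Y_T$ with independent normal error. For $\gamma=1$, the density is a Gaussian peak plus a mixture of Voigt profiles.
\end{ex}

\begin{ex}\label{ex2}
For $\gamma=2$, the law $\mu^\circ$ is any centered normal scale mixture with variances at least $\sigma^2+2c$. This covers the two-component normal mixture and the Student--normal contamination simulated in~\cite{PR}. The largest ratio of the clean variance to a contaminating variance is
\[
\rho=\frac{\bar\sigma^2}{\bar\sigma^2+2c}.
\]
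\end{ex}

\section{Estimation procedure}\label{sec3}

Let $X_1,\dots,X_n$ be independent with law $\mu\in\cQ$. Write $\Phi_\mu(y)=\phi(y^{1/\gamma})$ for $y\ge0$. We use a minimum distance estimator, in the spirit of Neumann and Rei\ss~\cite{NR}. It fits the term $\hat\kappa$ in~\eqref{LK}, which the method of~\cite{PR} treats as bias.

\begin{enumerate}
\item On the grid $\mathcal Y_n=\{j/n^3:\ j=1,\dots,n^4\}$, compute
\[
\Phi_n(y)=\frac1n\sum_{j=1}^n\cos(y^{1/\gamma}X_j).
\]
\item Choose $\mu_n\in\cQ$ that minimises $\max_{y\in\mathcal Y_n}|\Phi_{\mu_n}(y)-\Phi_n(y)|$ to within $1/n$. A measurable choice is obtained by searching a finite $1/n$-net of the bounded set $\{\Phi_\mu|_{\mathcal Y_n}:\mu\in\cQ\}$.
\item Estimate $p,\sigma^2,s,g^\circ$ by the corresponding characteristics $p_n,\sigma_n^2,s_n,g_n^\circ$ of $\mu_n$.
\end{enumerate}
The procedure serves to establish the attainable rate. We make no claim about its computational cost.

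\section{Convergence analysis}\label{sec4}

For $\theta\in\{p,\sigma^2,s,g^\circ\}$ and a class $\cC$, define the minimax risk
\[
\cR_n(\theta,\cC)=\inf_{\theta_n}\sup_{\mu\in\cC}\mathrm E_\mu\|\theta_n-\theta\|.
\]
The norm is the absolute value for $p,\sigma^2$ and the $L^2(\R)$ norm for $s,g^\circ$. The letter $C$ and the symbols $\lesssim$, $\asymp$ involve constants that depend only on the parameters of the class.

\subsection{General case}

The rate is given by a one-dimensional minimisation. Put
\[
\beta=\frac{\sqrt\pi\,\Gamma(1+1/\gamma)}{\Gamma(1/2+1/\gamma)},\qquad
V(y)=cy+vy^m,\qquad \ell(x)=\frac\pi2cx+\beta vx^m .
\]
For $L>0$, let $b>0$ solve $\ell(b)=L$, and define
\begin{equation}\label{W}
W(y)=\frac2\pi\int_0^b\arcsin\Bigl(\min\Bigl\{1,\frac xy\Bigr\}\Bigr)\ell'(x)\,dx,
\qquad D(L)=\min_{y>0}\{cy+W(y)\}.
\end{equation}

\begin{lem}\label{lemW}
The following statements hold.
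\begin{enumerate}
\item[(i)] $W(y)\ge L-V(y)$ for all $y>0$, with equality for $y\le b$. The function $W$ is decreasing, takes values in $(0,L]$, and is Lipschitz with constant $mL/b$.
\item[(ii)] If $\gamma=2$, then $D(L)=(2L/\pi)\arccos\rho$. If $\gamma<2$, then $D(L)\sim K(2L)^{(2+\gamma)/4}$ as $L\to\infty$, where
\begin{equation}\label{K}
K=\sqrt{\frac{8c}{\pi(2+\gamma)}}\;(\beta\bar\sigma^2)^{-\gamma/4}.
\end{equation}
\item[(iii)] The minimum in \eqref{W} is attained at some $y_*\in[b,L/c]$. For large $L$, we have $b\asymp L^{\gamma/2}$ and $L-vb^m-D(L)\gtrsim L$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm1}
Let $\gamma\in(0,2]$, $\theta\in\{p,\sigma^2,s,g^\circ\}$ and $D_n=D(\frac12\log n)$. For all large $n$,
\[
(\log n)^{-C}e^{-D_n}\le\cR_n(\theta,\cI)\le\cR_n(\theta,\cM)\le\cR_n(\theta,\cQ)\le(\log n)^{C}e^{-D_n}.
\]
The estimator of Section~\ref{sec3} attains the upper bound. In particular, for $\cC\in\{\cI,\cM,\cQ\}$,
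\[
\cR_n(\theta,\cC)=
\begin{cases}
\exp\bigl\{-(K+o(1))(\log n)^{(2+\gamma)/4}\bigr\},&0<\gamma<2,\\[3pt]
n^{-\arccos(\rho)/\pi}(\log n)^{O(1)},&\gamma=2.
\end{cases}
\]
\end{thm}

We do not determine the power of $\log n$, which may depend on $\theta$.

\begin{remark}\label{remF}
With cut-off $U_n$, the quantity that governs the bounds in Theorem~2 of~\cite{PR} is at least of order
\[
n^{-1/2}e^{\bar\sigma^2U_n^2/2}+e^{-cU_n^\gamma}.
\]
For $\gamma<2$, no choice of $U_n$ makes this smaller than $\exp\{-c(\log n/\bar\sigma^2)^{\gamma/2}\}$. For $\gamma=2$, none makes it smaller than $n^{-(1-\rho)/2}$. Theorem~\ref{thm1} improves both rates, since $\arccos(\rho)/\pi>(1-\rho)/2$ on $(0,1)$ by concavity.

The second term is a real bias of their method. It estimates $-\lambda$ by the intercept in a weighted regression of the empirical $\log|\phi(u)|$ on $u^2$, using $u\le U_n$. Take nonnegative weights, $G=\delta_c$, and noiseless input. The error is then the intercept fitted to the decreasing function $\log(1+\frac{1-p}{p}e^{-cu^\gamma})$. The fitted slope is nonpositive, so the intercept is at least the weighted mean of this function, which is $\gtrsim e^{-cU_n^\gamma}$.
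\end{remark}

The class $\mathcal S^*(r,\bar\sigma,C',\underline p)$ of~\cite{PR} consists of mixtures~\eqref{model} that satisfy~\eqref{ss}, with $\sigma\le\bar\sigma$ and $p\ge\underline p$. In addition, $C'$ bounds the drift, $\lambda$, $\|s^{(r)}\|_2$, $\|s^{(r)}\|_\infty$ and $\int_{|x|>1}|x|s(x)\,dx$.

\begin{cor}\label{cor1}
Let $0<\gamma<2$, $c_2>0$, $c_1\ge e^{c_2}$ and $r\in\mathbb N$, and let $C'$ be sufficiently large. For every $\theta\in\{p,\sigma^2,s,g^\circ\}$ and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{\mu\in\mathcal S^*,\ p\le\bar p}\mathrm P_\mu\{\|\theta_n-\theta\|>n^{-\epsilon}\}>0 .
\]
\end{cor}

\begin{remark}
Thus the polynomial rates in Remark~4 and Theorem~3 of~\cite{PR} require $\gamma\ge2$. The error occurs in that remark, where $\exp\{-\mathrm{const}\cdot(\log n)^{\gamma/2}\}$ is bounded by a negative power of $n$. Theorem~2 of~\cite{PR} itself is consistent with our results.
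\end{remark}

\subsection{Scales with an exponential moment}

Fix $\alpha>0$ and $C_1\ge3e^{\alpha c}$. For $\cC\in\{\cI,\cM,\cQ\}$, let
\[
\cC^\alpha=\Bigl\{\mu\in\cC:\ \int e^{\alpha t}|\kappa|(dt)\le C_1\Bigr\}.
\]
By \eqref{series}, a mixture in $\cM$ belongs to $\cM^\alpha$ whenever $\frac{1-p}{p}\int e^{\alpha t}G(dt)\le1-e^{-C_1}$.

\begin{thm}\label{thm2}
Let $0<\gamma<2$ and $\cC\in\{\cI,\cM,\cQ\}$.
\begin{enumerate}
\item[(i)] For $\theta\in\{p,s,g^\circ\}$, we have $-\log\cR_n(\theta,\cC^\alpha)\sim K(\log n)^{(2+\gamma)/4}$.
\item[(ii)] If $2/\gamma$ is an integer, the same holds for $\theta=\sigma^2$.
\item[(iii)] If $2/\gamma$ is not an integer, then for large $n$,
\[
n^{-1/2}\lesssim\cR_n(\sigma^2,\cC^\alpha)\lesssim n^{-1/2}(\log n)^{4/\gamma+1/2}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In the variable $y=|u|^\gamma$, the Gaussian term of $\log\phi$ is $-\sigma^2y^{2/\gamma}/2$. On $\cC^\alpha$ all other terms are analytic at $y=0$. If $2/\gamma$ is not an integer, the Gaussian term is singular there, and $\sigma^2$ can be recovered from bounded frequencies.
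\end{remark}

\section{Numerical comparison}\label{sec5}

For $\gamma=2$, the table compares the exponents of $1/n$ from Remark~\ref{remF} and Theorem~\ref{thm1}. The first two rows take $\bar\sigma$ and $c$ from the simulated models mentioned in Example~\ref{ex2}. The entries are evaluated from the formulas.
\begin{center}
\begin{tabular}{ccccc}
$\bar\sigma^2$&$\bar\sigma^2+2c$&$\rho$&Fourier bound&minimax\\\hline
0.1&0.5&0.2&0.400&0.436\\
0.2&0.5&0.4&0.300&0.369\\
0.9&1&0.9&0.050&0.144\\
0.99&1&0.99&0.005&0.045
\end{tabular}
\end{center}
As $\rho\to1$, the minimax exponent behaves like $\sqrt{2(1-\rho)}/\pi$, so the ratio of the two exponents is unbounded.

In the Cauchy case $\gamma=1$, we have $\beta=2$. With $c=\bar\sigma=1$, the Fourier bound is at best $\exp\{-(\log n)^{1/2}\}$. The minimax risk is $\exp\{-(K+o(1))(\log n)^{3/4}\}$ with $K\approx0.775$.

\section{Proofs}\label{sec6}

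Throughout, $L$ and $n$ are sufficiently large, and $\Pi=\{z\in\mathbb C:\Re z>0\}$.

\subsection{Proof of Lemma~\ref{lemW}}

\textbf{1.} We have $\beta\int_0^{\pi/2}\sin^mt\,dt=\pi/2$, and in particular $\beta\ge\pi/2$. Integration by parts gives
\[
\frac2\pi\int_0^y\arccos(x/y)\,\ell'(x)\,dx=\frac2\pi\int_0^{\pi/2}\ell(y\sin t)\,dt=V(y).
\]
By \eqref{W}, $L-W(y)$ is the integral on the left with upper limit $\min(y,b)$. This proves the first claim of (i). The monotonicity and the range of $W$ are clear from \eqref{W}. For $y<b$, we have $|W'(y)|=V'(y)\le\ell'(b)$. For $y>b$,
\[
|W'(y)|=\frac2\pi\int_0^b\frac{x\,\ell'(x)\,dx}{y\sqrt{y^2-x^2}}\le\ell'(b).
\]
Since $b\ell'(b)\le mL$, part (i) follows.

On $(0,b]$, the function $cy+W(y)=L-vy^m$ decreases. So the minimum is attained at some $y_*\ge b$, and $cy_*\le D(L)\le L$.

\textbf{2.} Let $\gamma=2$. Then $(c+v)b=2L/\pi$ and $\rho=v/(c+v)$. For $y\ge b$,
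\[
cy+W(y)=(c+v)\bigl[b\arcsin(b/y)+\sqrt{y^2-b^2}-\rho y\bigr].
\]
The derivative of the bracket is $\sqrt{1-b^2/y^2}-\rho$. Evaluating at its zero gives $D(L)=(2L/\pi)\arccos\rho$. Hence $L-vb-D(L)=(2L/\pi)(\arcsin\rho-\rho)\gtrsim L$.

\textbf{3.} Let $\gamma<2$. Then $b\sim(L/(\beta v))^{\gamma/2}=o(L)$, and
\[
A:=\frac2\pi\int_0^bx\ell'(x)\,dx\sim\frac{2}{\pi}\,\frac{m}{m+1}\,Lb=\frac{4Lb}{\pi(2+\gamma)}.
\]
For $y\ge b$, the inequalities $x\le\arcsin x\le x+x^3$ on $[0,1]$ give
\[
A/y\le W(y)\le(A/y)(1+b^2/y^2).
\]
The left inequality yields $D(L)\ge2\sqrt{cA}$. Apply the right one at $y=\sqrt{A/c}$, where $b^2/y^2\asymp b/L\to0$. We get $D(L)\sim2\sqrt{cA}\sim K(2L)^{(2+\gamma)/4}$. Finally, $vb^m\le L/\beta\le2L/\pi$ and $D(L)=o(L)$, which completes (iii).\qed

\subsection{An extremal problem in the half-plane}

Part (i) of the next lemma gives the upper bound in Theorem~\ref{thm1}. Part (ii) shows that (i) is sharp up to a factor of order $L$, and gives the lower bound.

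\begin{lem}\label{lemB}
\begin{enumerate}
\item[(i)] Let $h$ be analytic in $\Pi$ with $|h|\le M$, and let $|h(y)|\le Me^{-L+V(y)}$ for $0<y\le b$. Then $|h(y)|\le Me^{-W(y)}$ for all $y>0$.
\item[(ii)] There is a function $B$, analytic in $\Pi$ and real on $(0,\infty)$, such that $|B|\le1$ and
\[
|B(y)|\lesssim Le^{-W(y)}\quad(y>0),\qquad B(y)\ge e^{-W(y)}\quad(y\ge b).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) For the principal branch, $\Re\arcsin\xi$ is harmonic in $\Pi\setminus[1,\infty)$. It extends continuously by $\pi/2$ to $[1,\infty)$ and by $0$ to the imaginary axis. Therefore
\[
W(z)=\frac2\pi\int_0^b\Re\arcsin(x/z)\,\ell'(x)\,dx
\]
is a bounded continuous extension of $W$ to $\Pi$. It is harmonic in $\Omega=\Pi\setminus(0,b]$, and tends to $0$ at infinity and at the nonzero points of the imaginary axis.

The function $\log|h/M|+W$ is subharmonic and bounded above in $\Omega$. By Lemma~\ref{lemW}(i), its upper limit is at most $0$ at every boundary point except possibly the origin. The extended maximum principle allows such an exceptional point \cite[Theorem~3.6.9]{Ran}, so the function is nonpositive.

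(ii) For $\xi\in\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$,
\[
\int_0^1\log\frac{1+\xi t}{1-\xi t}\,\frac{dt}{t\sqrt{1-t^2}}=\pi\arcsin\xi,
\]
because both sides vanish at $0$ and have derivative $\pi/\sqrt{1-\xi^2}$. Take real parts, fix $|\xi|=x/y$, and let $\arg\xi\downarrow0$. With $\cG(y,t)=\log\frac{y+t}{|y-t|}$, monotone convergence gives
\[
\int_0^x\cG(y,t)\frac{x\,dt}{t\sqrt{x^2-t^2}}=\pi\arcsin\min\{1,x/y\}.
\]
Consequently,
\[
W(y)=\int_0^b\cG(y,t)\,\omega(t)\,dt,\qquad
\omega(t)=\frac{2}{\pi^2t}\int_t^b\frac{x\,\ell'(x)\,dx}{\sqrt{x^2-t^2}}.
\]
We have $\frac{2}{\pi^2}(L-\ell(t))\le t\omega(t)\le mL$ on $(0,b)$, and we set $\omega=0$ elsewhere. In particular, $\omega$ has infinite mass near $0$.

Define $b=t_0>t_1>\cdots$ by $\int_{t_j}^b\omega=j$. Then $\sum_{j\ge1}t_j\le\int t\omega(t)\,dt<\infty$. So the Blaschke product
\[
B(z)=\prod_{j\ge1}\frac{z-t_j}{z+t_j}
\]
converges in $\Pi$, and $-\log|B(y)|=\sum_{j\ge1}\cG(y,t_j)$.

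If $y\ge b$, all factors are positive and $\cG(y,\cdot)$ increases on $(0,b)$. Thus $\cG(y,t_j)\le\int_{t_j}^{t_{j-1}}\cG(y,t)\omega(t)\,dt$, and summation gives $B(y)\ge e^{-W(y)}$.

For any $y>0$ and $x>0$, the set $\{t:\cG(y,t)>x\}$ is the interval $I_x=(y\tanh\frac x2,\,y\coth\frac x2)$. It contains at least $\int_{I_x}\omega-1$ of the points $t_j$, $j\ge1$. Integrating over $0<x<\log L$, we get
\[
\sum_{j\ge1}\cG(y,t_j)\ge W(y)-\log L-\int_{\log L}^\infty\int_{I_x}\omega(t)\,dt\,dx.
\]
The last integral is at most $2mL\int_{\log L}^\infty\log\coth(x/2)\,dx\lesssim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}: the upper bound}\label{secup}

Put $L=\frac12\log n$ and $D=D(L)\le L$.

\textbf{1.} By Hoeffding's inequality and a union bound, the event
\[
\mathcal A_n=\Bigl\{\max_{\mathcal Y_n}|\Phi_n-\Phi_\mu|\le\sqrt{10\log n/n}\Bigr\}
\]
has probability at least $1-2/n$. All four targets are bounded in norm on $\cQ$, so the complement contributes $O(1/n)$ to the risk. From now on we work on $\mathcal A_n$.

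Every law in $\cQ$ satisfies $\Phi_\mu(y)\asymp e^{-\sigma^2y^m/2}$ and $|y\hat\kappa'(y)|\le C_0$. Hence $\Phi_\mu(y)\gtrsim e^{-vy^m}$ and $|\Phi_\mu'(y)|\lesssim1/y$. By the definition of $\mu_n$, we have $|\Phi_{\mu_n}-\Phi_\mu|\lesssim\sqrt Le^{-L}$ on the grid. The derivative bound extends this to $[n^{-2},n]$. Therefore $\Psi=\log\Phi_{\mu_n}-\log\Phi_\mu$ satisfies
\begin{equation}\label{Psi}
|\Psi(y)|\lesssim\sqrt L\,e^{-L+vy^m},\qquad n^{-2}\le y\le n.
\end{equation}
Let $\kappa_n,\lambda_n$ correspond to $\mu_n$. By \eqref{LK},
\begin{equation}\label{dec}
\Psi(y)=R(y)-a-dy^m,\qquad R=\hat\kappa_n-\hat\kappa,\quad a=\lambda_n-\lambda,\quad d=\frac{\sigma_n^2-\sigma^2}{2}.
\end{equation}
The function $R$ is analytic in $\Pi$, and $|R(z)|\le2C_0e^{-c\Re z}$.

\textbf{2.} We eliminate $a$ and $d$. Let $q=1+1/L$ and
\[
N(z)=R(q^2z)-(1+q^m)R(qz)+q^mR(z).
\]
This operation annihilates the functions $1$ and $y^m$, so on the positive axis $R$ may be replaced by $\Psi$.

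The function $h(z)=e^{cz}N(z+n^{-2})$ is bounded in $\Pi$ by a constant. Since $vb^m\le L$, for $0<y\le b$ we have $v(q^2(y+n^{-2}))^m\le vy^m+O(1)$. Thus \eqref{Psi} gives $|h(y)|\lesssim\sqrt Le^{-L+V(y)}$ on $(0,b]$. By Lemma~\ref{lemB}(i),
\begin{equation}\label{N}
|N(y+n^{-2})|\lesssim\sqrt L\,e^{-cy-W(y)}\le\sqrt L\,e^{-D},\qquad y>0.
\end{equation}

\textbf{3.} We now recover $R$ from $N$. Put $S(y)=R(y)-R(qy)$, so that $N(y)=q^mS(y)-S(qy)$. Then $|S(y)|\le|N(y)|+|S(qy)|$ and $|R(y)|\le|S(y)|+|R(qy)|$. Both $R$ and $S$ vanish at infinity, so iteration gives
\[
|R(y)|\le\sum_{j\ge0}(j+1)|N(q^jy)|.
\]
Let $y>n^{-2}=e^{-4L}$ and $j_0=\lceil10L^2\rceil$. For $j<j_0$, use \eqref{N}. For $j\ge j_0$, we have $q^jy\ge e^L+j-j_0$. Since $|N(x)|\lesssim e^{-cx}$, these terms sum to $O(e^{-L})$. Hence
\begin{equation}\label{Rb}
\sup_{y>n^{-2}}|R(y)|\lesssim L^{9/2}e^{-D}.
\end{equation}

\textbf{4.} Applying \eqref{Psi}, \eqref{dec} and \eqref{Rb} at $y=1$ and $y=2$ gives $|a|+|d|\lesssim L^{9/2}e^{-D}$. This settles $p$ and $\sigma^2$.

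By Plancherel's identity, $\|s_n-s\|^2=\pi^{-1}\int_0^\infty R(u^\gamma)^2du$. The range $u^\gamma\le n^{-2}$ contributes $O(1/n)$. So does the range $u^\gamma\ge2L/c$, because $|R(y)|\lesssim e^{-cy}$. The remaining range has length $O(L^{1/\gamma})$, and \eqref{Rb} applies there. So $\|s_n-s\|\le L^Ce^{-D}$.

Finally, the Fourier transform of $g^\circ$ is $e^{-\sigma^2u^2/2}(e^{\hat\kappa(|u|^\gamma)}-1)/(e^\lambda-1)$. The transform of $g_n^\circ-g^\circ$ is therefore bounded by a constant times
\[
|R(|u|^\gamma)|+(|a|+|d|u^2)e^{-c|u|^\gamma}.
\]
The bound for $g^\circ$ follows.\qed

\subsection{Proof of Theorem~\ref{thm1}: the lower bound}

Fix $\lambda_0$ with $e^{-\lambda_0}\in(\underline p,\bar p)$. We treat two settings at once. The second is needed for Theorem~\ref{thm2}.
\begin{enumerate}
\item[(a)] $\gamma\le2$, $\ \eta=1/L$, $\ w(t)=\lambda_0(1+t)^{-2}$, and $k\in\{0,m\}$.
\item[(b)] $\gamma<2$, $\ \eta=2\alpha$, $\ w(t)=\lambda_0\eta e^{-\eta t}$, and $k\in\{0,m\}$ is an integer.
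\end{enumerate}
Let $\mu_0\in\cI$ have $\sigma=\bar\sigma$ and $\kappa_0(dt)=w(t-c)\,dt$ on $[c,\infty)$. This law does not depend on $L$. Put $Z=\exp(2\eta mL/b)$. Then $Z\lesssim1$ in (a) and $Z=e^{o(L)}$ in (b).

\begin{lem}\label{lemP}
In both settings, for every large $L$ there is $\mu_1\in\cI$ with $0\le\kappa_1\le2\kappa_0$ such that
\[
\chi^2(\mu_1,\mu_0)\le L^{-1}Z^2e^{-2L},\qquad \|\theta(\mu_1)-\theta(\mu_0)\|\ge L^{-C}e^{-D(L)}.
\]
The second inequality holds for $\theta\in\{p,s,g^\circ\}$ if $k=0$, and for $\theta=\sigma^2$ if $k=m$.
\end{lem}

\begin{proof}
\textbf{1.} We first smooth the function $B$ of Lemma~\ref{lemB}(ii). Fix a smooth probability density $\psi$ supported in $(1,2)$. Let $J=\lceil m\rceil+2$ and
\[
h(z)=\frac{z^J}{(z+1+\eta)^{2J}}\int_1^2B(z+\eta x)\psi(x)\,dx,\qquad\Re z>-\eta.
\]
Each derivative of the integral can be moved onto $\psi$ at the cost of a factor $1/\eta\lesssim L$. Hence
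\begin{equation}\label{h1}
|h^{(j)}(z)|\lesssim L^2(1+|z|)^{-J},\qquad j=0,1,2,\quad \Re z>-\eta.
\end{equation}
By Lemmas~\ref{lemW}(i) and~\ref{lemB}(ii), $|B(y+\eta x)|\lesssim LZe^{-L+V(y)}$ for $y>0$ and $x\in[1,2]$. Therefore
\begin{equation}\label{h2}
e^{-cy}\bigl(|h(y)|+|yh'(y)|\bigr)\lesssim L^2Z\,y^J(1+y)\,e^{-L+vy^m},\qquad y>0.
\end{equation}

Define
\[
\Delta(y)=\int_0^ye^{-cx}h(x)\,dx,\qquad\delta=\Delta(\infty).
\]
For $x\ge b$, Lemma~\ref{lemB}(ii) and the monotonicity of $W$ give $h(x)\gtrsim x^{-J}e^{-W(x)}>0$. Keeping only the interval $[y_*,y_*+1]$, we get $\delta-\Delta(b)\gtrsim L^{-J}e^{-D(L)}$. On the other hand, \eqref{h2} gives $\sup_{[0,b]}|\Delta|\le L^CZe^{-L+vb^m}$, which is exponentially smaller by Lemma~\ref{lemW}(iii). Together with \eqref{h1}, this shows that
\begin{equation}\label{delta}
L^{-J}e^{-D(L)}\lesssim\delta\lesssim L^2,\qquad\sup_{[0,b]}|\Delta|=o(\delta).
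\end{equation}

\textbf{2.} Next we construct $\mu_1$. Let $r(z)=\int_0^\infty e^{-cx}h(z+x)\,dx$, so that $e^{-cy}r(y)=\delta-\Delta(y)$. The bounds \eqref{h1} hold for $r$ as well, because $1+|z|\le(1+x)(1+|z+x|)$.

The function $z^kr(z)$ is analytic in $\Pi$, continuous on its closure, and $O(L^2(1+|z|)^{-2})$. By Cauchy's formula, it is the Laplace transform of the real function
\[
\zeta(t)=\frac1{2\pi}\int_\R e^{\mathrm i\xi t}(\mathrm i\xi)^kr(\mathrm i\xi)\,d\xi,\qquad t\ge0.
\]
Since $k=0$ or $k\ge1$, the function $(\mathrm i\xi)^k$ has a locally absolutely continuous derivative. Two integrations by parts therefore give $|\zeta(t)|\lesssim L^2(1+t)^{-2}$. If $k$ is an integer, we may also move the contour to $\Re z=-\eta'$ and let $\eta'\uparrow\eta$, which gives $|\zeta(t)|\lesssim L^2e^{-\eta t}$. So $|\zeta|\lesssim L^2w$ in both settings.

Let $\tau=L^{-C_*}$, where $C_*\ge4$ is chosen in Step~5. Put
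\[
\kappa_1(dt)=(w-\tau\zeta)(t-c)\,dt,\qquad
\sigma_1^2=\begin{cases}\bar\sigma^2,&k=0,\\ \bar\sigma^2-2\tau\delta,&k=m.\end{cases}
\]
Then $0\le\kappa_1\le2\kappa_0$, and
\begin{equation}\label{kap}
\hat\kappa_1(y)-\hat\kappa_0(y)=\tau y^k(\Delta(y)-\delta).
\end{equation}
Letting $y\to0$ shows that $\lambda_1=\lambda_0-\tau\delta$ if $k=0$, and $\lambda_1=\lambda_0$ if $k=m$. Since $\tau\delta\to0$, these parameters define a law $\mu_1\in\cI$. In both cases,
\[
\Phi_{\mu_1}=\Phi_{\mu_0}e^{\Psi},\qquad\Psi(y)=\tau y^k\Delta(y).
\]

\textbf{3.} We check the separation. For $k=m$, the variances differ by $2\tau\delta$. For $k=0$, we have $p_1-p_0\asymp\tau\delta$. Moreover, \eqref{delta}, \eqref{kap} and Plancherel's identity give $\|s_1-s_0\|\gtrsim\tau\delta$. The Fourier transform of $g_1^\circ-g_0^\circ$ equals
\[
\frac{\phi_1(u)-\phi_0(u)}{1-p_1}+\bigl(\phi_0(u)-e^{-vu^2}\bigr)\Bigl(\frac1{1-p_1}-\frac1{1-p_0}\Bigr).
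\]
On $[-1,1]$, the first term is $o(\tau\delta)$ by \eqref{delta}, and the second has $L^2$ norm of order $\tau\delta$. So in all cases the separation is $\gtrsim\tau\delta\gtrsim L^{-C_*-J}e^{-D(L)}$.

\textbf{4.} We reduce the divergence to a Sobolev norm, as in \cite{BT,Gugu}. We claim that $s_0(x)\gtrsim(1+|x|)^{-1-\gamma}$. In (a), put $T_x=c+|x|^\gamma$. For $t\in[T_x,2T_x]$, we have $f_t(x)=t^{-1/\gamma}f_1(xt^{-1/\gamma})\gtrsim T_x^{-1/\gamma}$ and $w(t-c)\gtrsim T_x^{-2}$, which gives the claim. In (b), integrate the stable tail bound $f_t(x)\gtrsim(1+|x|)^{-1-\gamma}$ over $t\in[c,2c]$.

The one-jump term of the compound Poisson expansion now gives
\[
g_0(x)\ge e^{-\lambda_0}(\varphi_{\bar\sigma}*s_0)(x)\gtrsim(1+x^4)^{-1}.
\]
Hence, by Plancherel's identity,
\begin{equation}\label{chi}
\chi^2(\mu_1,\mu_0)\lesssim\|\phi_1-\phi_0\|_2^2+\|(\phi_1-\phi_0)''\|_2^2 .
\end{equation}

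\textbf{5.} Let $F=\Phi_{\mu_0}(e^\Psi-1)$, $\vartheta=y\,\frac{d}{dy}$ and $M(y)=\max_{0\le j\le2}|\vartheta^j\Psi(y)|$. Since $|\vartheta^j\hat\kappa_0|\lesssim1$, the product rule gives
\[
|\vartheta^jF(y)|\lesssim(1+y^m)^2e^{-vy^m}M(y)\,(1+M(y))\,e^{M(y)},\qquad j=0,1,2.
\]
We have $\vartheta\Delta=ye^{-cy}h$ and $\vartheta^2\Delta=ye^{-cy}((1-cy)h+yh')$. So \eqref{h1} and \eqref{h2} give, respectively,
\[
M(y)\lesssim\tau L^2(1+y^m),\qquad M(y)\lesssim\tau L^2Z\,y^J(1+y)^Ce^{-L+vy^m}.
\]
If $vy^m\le4L$, the first bound gives $M(y)\le1$. The second then yields
\[
|\vartheta^jF(y)|\lesssim\tau L^CZe^{-L}y^J.
\]
If $vy^m>4L$, the first bound gives $M(y)\le vy^m/4$, and so
\[
|\vartheta^jF(y)|\lesssim\tau L^2(1+y)^Ce^{-3vy^m/4}\le\tau L^2e^{-L}(1+y)^Ce^{-vy^m/2}.
\]

Now $(\phi_1-\phi_0)(u)=F(|u|^\gamma)$. For $u\ne0$, its second derivative is $u^{-2}(\gamma^2\vartheta^2F-\gamma\vartheta F)(|u|^\gamma)$. Because $\gamma J>2$, the function is also twice continuously differentiable at $u=0$. The first of the two ranges above is $|u|\le2\sqrt{L/v}$. Thus \eqref{chi} gives
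\[
\chi^2(\mu_1,\mu_0)\le\tau^2L^CZ^2e^{-2L},
\]
with $C$ independent of $C_*$. A large enough $C_*$ completes the proof.
\end{proof}

If $\chi^2(\mu_1,\mu_0)\le1/n$, the divergence between the laws of the two samples is at most $e-1$. The two-point bound \cite[Theorem~2.2]{Tsy} then gives, for every estimator $\theta_n$,
\begin{equation}\label{two}
\max_{j=0,1}\mathrm P_{\mu_j}\Bigl\{\|\theta_n-\theta(\mu_j)\|\ge\tfrac12\|\theta(\mu_1)-\theta(\mu_0)\|\Bigr\}\ge\tfrac14e^{-2}.
\end{equation}
Setting (a) with $L=\frac12\log n$ satisfies this condition. This proves the lower bound in Theorem~\ref{thm1}. The middle inequalities follow from $\cI\subset\cM\subset\cQ$, and the explicit rates follow from Lemma~\ref{lemW}(ii).\qed

\subsection{Proof of Corollary~\ref{cor1}}

Use the pairs from setting (a), with $L=\frac12\log n$, $c=c_2$ and stable index $\gamma'=\max\{\gamma,3/2\}\in(1,2)$. They are mixtures of the form \eqref{model}, \eqref{H}, and
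\[
|\mathcal H(u)|\le e^{-c_2|u|^{\gamma'}}\le e^{c_2}e^{-c_2|u|^\gamma}.
\]
Their drift is zero and $\lambda<\log2$. The Fourier transform of $s$ is bounded by $e^{-c_2|u|^{\gamma'}}$, which bounds $\|s^{(r)}\|_2$ and $\|s^{(r)}\|_\infty$ uniformly in $n$. Since $\kappa_1\le2\kappa_0$ and $\gamma'>1$,
\[
\int|x|s(x)\,dx\lesssim\int_c^\infty t^{1/\gamma'-2}dt<\infty.
\]
So the pairs lie in $\mathcal S^*$ when $C'$ is large. Their separation is at least $n^{-o(1)}$, and \eqref{two} applies.\qed

\subsection{Proof of Theorem~\ref{thm2}}

\textbf{1.} The upper bounds on the risk in (i) and (ii) follow from Theorem~\ref{thm1}. For the lower bounds, use setting (b), with $k=0$ for (i) and $k=m$ for (ii). Both laws lie in $\cI^\alpha$, since
\[
\int e^{\alpha t}\,2\kappa_0(dt)=4\lambda_0e^{\alpha c}<3e^{\alpha c}.
\]
Take $L=\frac{1+\epsilon}2\log n$ with $\epsilon>0$. Because $Z=e^{o(L)}$, we have $\chi^2(\mu_1,\mu_0)\le1/n$ for large $n$. By \eqref{two} and Lemma~\ref{lemW}(ii),
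\[
\limsup_{n\to\infty}\frac{-\log\cR_n(\theta,\cI^\alpha)}{(\log n)^{(2+\gamma)/4}}\le K(1+\epsilon)^{(2+\gamma)/4}.
\]
Let $\epsilon\downarrow0$.

\textbf{2.} For the upper bound in (iii), use the estimator of Section~\ref{sec3} with $\cQ^\alpha$ in place of $\cQ$, and put $L=\frac12\log n$. Step~1 of Section~\ref{secup} is unchanged, and we again work on $\mathcal A_n$.

Now $R$ is analytic and bounded by $2C_1$ in $\Re z>-\alpha$. The function $\Psi$ in \eqref{dec} vanishes at $0$ and has a uniformly bounded derivative on $[0,1]$. Together with \eqref{Psi}, this gives $|\Psi|\lesssim\sqrt Le^{-L}$ on $[0,\alpha/2]$.

By Cauchy's estimates, the Taylor polynomial of $R$ of degree $j=\lceil2L\rceil$ approximates $R$ on this interval within $2C_12^{-j}\lesssim e^{-L}$. So some polynomial $P$ of degree at most $j$ satisfies
\[
\sup_{0\le y\le\alpha/2}|dy^m-P(y)|\lesssim\sqrt Le^{-L}.
\]
Bernstein's theorem~\cite{Ber} states that, if $\nu>0$ is not an even integer, the error of best uniform approximation of $|x|^\nu$ on $[-1,1]$ by polynomials of degree $j$ is asymptotic to a positive constant times $j^{-\nu}$. Substitute $y=\alpha x^2/2$, and apply it with $\nu=2m$ and degree $2j$. Since $m$ is not an integer, the supremum above is $\gtrsim|d|j^{-2m}$. Therefore $|d|\lesssim L^{2m+1/2}e^{-L}$, as required.

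\textbf{3.} For the lower bound in (iii), keep $\kappa_0$ from setting (b), and compare the variances $\bar\sigma^2(1-n^{-1/2})$ and $\bar\sigma^2$. The $\chi^2$ divergence of the two normal laws is $(1-1/n)^{-1/2}-1\le1/n$. Convolution with a common law does not increase it, so \eqref{two} applies.\qed

\end{document}
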